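# A short proof of the complexity bounds for detectability of labeled weighted automata over $(\mathbb Q^k,+)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, elementary proof of Zhang's complexity bounds for strong (periodic) detectability (SD and SPD) and weak (periodic) detectability (WD and WPD) of labeled weighted automata over $(\mathbb Q^k,+)$. Firstly, we derive equivalent conditions for the four notions over every left-cancellative monoid, and show that they can fail without cancellation. Secondly, over $(\mathbb Q^k,+)$ we prove that SD and SPD are both in coNP. For SPD this improves the 2-EXPTIME bound and answers a question of Zhang. Thirdly, over the same monoid we compute the observer and the detector, and hence verify WD and WPD, in 2-EXPTIME. A single halving identity replaces Presburger arithmetic here. Finally, we recall why SD and SPD are coNP-hard.

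**Keywords** labeled weighted automaton · detectability · concurrent composition · observer · detector · complexity

## 1 Introduction

### 1.1 Background and motivation

A partially observed system is detectable when its outputs reveal its current state. In a labeled weighted automaton, each output comes with the weight accumulated so far, such as an elapsed time or a position. Unobservable cycles can produce infinitely many weights between two outputs, so the usual subset construction runs over an infinite alphabet. The central task is to find finitely many weights that represent all the others.

### 1.2 Literature review

For unweighted automata, detectability is verified with the observer [1], the detector [2], or the concurrent composition [3]. Zhang [4] extended these structures to weighted automata and computed them over $(\mathbb Q^k,+)$. His observer algorithm forms products of up to $|Q|$ subautomata and solves exact path length problems [5] in them. It then encodes the *absence* of paths by $\exists^*\forall^*$ Presburger sentences, which it decides by a theorem of Grädel [6]. Observers of real-time automata were later studied in [7].

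Another route can be assembled from work on integer vector addition systems. Path weights are definable by existential Presburger formulas [8], and $\exists^*\forall^*$ sentences are decidable in NEXPTIME [9]. Haase and Halfon [10] compare sets of path weights in this way. That gives a sharper bound for such comparisons than ours, but leaves the difficulty inside [9].

We use no logical formulas, product graphs over many components, or semilinear sets. Our tools are classical:

- Walks are described by edge counts through Euler's theorem, as in [8, 10].
- Integer linear systems have small solutions [11, 12].
- Solutions of linear equations can be read one binary digit at a time. This idea goes back to Büchi [13], and our Lemma 4 is a determinized form of the constructions of Boudet and Comon [14] and Wolper and Boigelot [15].

What shortens the proof is that we carry the *support* of a solution along with its digits. Connectivity can then be checked at the end, and neither connectivity nor the absence of a path has to be encoded. For SPD we use a pair graph close to the $\varepsilon$-extended self-composition that Zhang [16] introduced for unweighted automata.

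### 1.3 Contributions of the paper

We prove the following theorem. The dimension $k$ is part of the input, and numbers are written in binary.

**Theorem 1.** *For labeled weighted automata over $(\mathbb Q^k,+)$ the following hold.*

1. *The self-composition can be computed in NP, and SD and SPD are in coNP. If from every state a distinct state is reachable by unobservable transitions of weight zero, then the detector can also be computed in NP.*
2. *The observer and the detector can be computed in 2-EXPTIME, and WD and WPD are in 2-EXPTIME.*
3. *SD and SPD are coNP-hard, already for deterministic, deadlock-free, divergence-free automata over $(\mathbb N,+)$.*

As in [4], "computed in NP" means that the presence of an edge has a polynomial-time checkable certificate of polynomial size, which also supplies a label.

Theorem 1 is the main complexity result of [4], with one improvement. There, SPD is placed in coNP only under the extra hypothesis of item 1, and the general case is left open. Apart from textbook facts (Cramer's rule, König's lemma, NP-hardness of subset sum), everything we use is proved below.

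We also reprove the equivalent conditions of [4, Theorems 1–5] for left-cancellative monoids, which include all groups. They are stated there for all monoids, but Example 2 shows that they fail in that generality. We do not revisit the results of [4] on other subclasses or on timed automata.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm, $\operatorname{supp}y=\{i:y_i\ne0\}$, and $\chi_v$ for the unit vector with index $v$. Graphs are finite and directed, and may have loops and parallel edges. Walks may repeat edges. A *cycle* is a closed walk with at least one edge. In a graph with initial vertices, an *initial walk* is a walk starting at one of them, and a vertex or cycle is *reachable* if an initial walk leads to it.

### 2.2 Euler's theorem

Let $B$ be the incidence matrix of a graph with $m$ edges: an edge $u\to v$ has column $\chi_v-\chi_u$. A set $S$ of edges is *rooted at $u$* if the tail of every edge in $S$ can be reached from $u$ along edges in $S$.

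**Lemma 1.** *Let $y\in\mathbb N^m$. Some walk from $u$ to $v$ uses each edge $i$ exactly $y_i$ times if and only if $By=\chi_v-\chi_u$ and $\operatorname{supp}y$ is rooted at $u$.*

*Proof.* Necessity is clear. Conversely, make $y_i$ copies of edge $i$, and take a longest walk from $u$ that repeats no copy. By the equation, it can only get stuck at $v$. The unused copies then enter and leave each vertex equally often, so they split into cycles. If any copy is unused, rootedness gives an unused copy whose tail is on the walk. Inserting its cycle would lengthen the walk. ∎

### 2.3 Small solutions of linear equations

**Lemma 2.** *If an integer system $Cy=h$ has a solution in $\mathbb N^r$, then it has one in $\mathbb N^r$ with the same support and with bit size polynomial in that of the system.*

*Proof.* Let $K\ge1$ bound the absolute values of the entries of $(C\,|\,h)$. Then $D=(r+1)!\,K^{r+1}$ bounds those of its minors. Call a coordinate *large* if it exceeds $D$. Among the solutions with the given support, choose $y$ with the fewest large coordinates.

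Suppose the columns of the large coordinates are linearly dependent. Cramer's rule gives an integer vector $z$ supported on them, with $Cz=0$, $\|z\|\le D$, and a positive entry. Subtract $z$ from $y$ repeatedly, until a large coordinate first ceases to be large. All changed coordinates stay positive, which contradicts the choice of $y$.

So these columns are independent. Move the other terms to the right-hand side and apply Cramer's rule again. This gives $\|y\|\le rD^2$. ∎

### 2.4 Labeled weighted automata over monoids

Let $T$ be a monoid with identity $\mathbf 1$. It is *left-cancellative* if $st=st'$ implies $t=t'$. A *labeled weighted automaton* $\mathcal A$ over $T$ consists of finite sets $Q$ of states, $E$ of events and $\Sigma$ of outputs, a nonempty set $Q_0\subseteq Q$ of initial states, transitions $\Delta\subseteq Q\times E\times Q$ with weights in $T$, and a labeling $\ell:E\to\Sigma\cup\{\epsilon\}$. As in [4], initial weights are normalized to $\mathbf 1$.

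An event $e$ and its transitions are *observable* if $\ell(e)\ne\epsilon$. A transition is *silent* if it is unobservable and has weight $\mathbf 1$. The weight of a finite path is the product of the weights of its transitions. A *run* is a finite or infinite path starting in $Q_0$.

A state is *live* if an infinite path starts at it, and *divergent* if an infinite unobservable path starts at it. Both properties are decidable in polynomial time by graph search.

## 3 Main results

### 3.1 The definitions of current-state estimate and detectability

The *observation* of a run lists, for each observable transition, its label and the weight of the run up to and including that transition. For a finite observation $\gamma$, the *current-state estimate* $\mathcal M(\gamma)$ is the set of final states of those finite runs with observation $\gamma$ that are silent after their last observable transition. For $\gamma=\epsilon$ the whole run must be silent.

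The *estimate sequence* of an infinite run is $x_0,x_1,\dots$, where $x_j$ is the estimate for the first $j$ entries of its observation. The sequence is finite if the observation is. In particular $x_0=\mathcal M(\epsilon)$. The definitions of [4] read as follows.

**Definition 1.** $\mathcal A$ is

- *SD* if there is $N$ such that, in every estimate sequence, each $x_j$ with $j\ge N$ is a singleton;
- *SPD* if there is $N$ such that, in every estimate sequence and for each of its indices $i$, some $x_j$ with $i\le j<i+N$ is a singleton.

It is *WD* (respectively *WPD*) if it has no infinite run, or if the condition for SD (respectively SPD) holds for some estimate sequence.

### 3.2 The definitions of concurrent composition, observer, and detector

For $a=(\sigma,t)\in\Sigma\times T$, an *$a$-step* is a path of weight $t$ made of zero or more unobservable transitions, one transition labeled $\sigma$, and zero or more silent transitions, in this order. For $x\subseteq Q$, let $\delta(x,a)$ be the set of final states of the $a$-steps starting in $x$. Extend $\delta$ to words as usual.

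**Definition 2.**

- The *self-composition* has vertex set $Q\times Q$ and initial vertices $Q_0\times Q_0$. It has an edge $(p,p')\to(q,q')$ if, for some $a$, there are $a$-steps from $p$ to $q$ and from $p'$ to $q'$. The pair of their observable events labels the edge.
- The *observer* has initial vertex $x_0$ and an edge $x\to\delta(x,a)$ whenever $\delta(x,a)\neq\emptyset$. Only reachable sets are vertices.
- The *detector* has as vertices $x_0$, which is initial, and all sets of one or two states. It has an edge $x\to x'$ if, for some $a$, we have $\emptyset\ne x'\subseteq\delta(x,a)$ and $|x'|=\min(2,|\delta(x,a)|)$.

To *compute* the observer or the detector is to list its edges, each with one witnessing label $a$.

**Lemma 3.** *Let $T$ be left-cancellative. The estimate sequences are exactly the infinite initial walks of the observer and the finite ones whose last set contains a divergent state. A finite initial walk is a prefix of an estimate sequence if and only if its last set contains a live state.*

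*Proof.* For $a_i=(\sigma_i,t_i)$ we have
$$\mathcal M\big((\sigma_1,t_1)(\sigma_2,t_1t_2)\cdots(\sigma_j,t_1\cdots t_j)\big)=\delta(x_0,a_1\cdots a_j).\tag{1}$$
For "$\supseteq$", concatenate steps. For "$\subseteq$", cut a run just after each observable transition except the last. The pieces are steps, and by left cancellation their weights are $t_1,\dots,t_j$.

Hence every estimate sequence is an initial walk. Just after its $j$th observable transition (at its start, if $j=0$), an infinite run is in a state of $x_j$. This state is live, and it is divergent if no observable transition follows.

Conversely, suppose the last set of a finite initial walk contains a live state. By (1), a run with the corresponding observation reaches that state. Continue the run forever, unobservably if the state is divergent. For an infinite initial walk with labels $a_1,a_2,\dots$, every state of $x_j$ ends an $a_j$-step from $x_{j-1}$. König's lemma gives an infinite chain of such steps, and hence the required run. ∎

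### 3.3 Equivalent conditions for detectability

Consider two conditions on a graph whose vertices are nonempty sets of states.

- **(S)** A reachable cycle leads to a nonsingleton containing a live state.
- **(P)** A reachable nonsingleton contains a divergent state, or a reachable cycle contains no singleton.

Since the graph is finite, (S) says that arbitrarily long initial walks end in a nonsingleton containing a live state. The second alternative of (P) says that initial walks contain arbitrarily long blocks of consecutive nonsingletons.

**Theorem 2.** *Over a left-cancellative monoid, $\mathcal A$ is*

1. *not SD if and only if the observer satisfies (S);*
2. *not SPD if and only if the observer satisfies (P);*
3. *WD if and only if no initial state is live, or some observer vertex contains a divergent state, or some observer cycle consists of singletons;*
4. *WPD if and only if no initial state is live, or some observer vertex is a single divergent state, or some observer cycle contains a singleton.*

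*Proof.* We apply Lemma 3 throughout. SD fails exactly when arbitrarily long prefixes of estimate sequences end in nonsingletons, which is (S). SPD fails exactly when a finite estimate sequence ends in a nonsingleton, or estimate sequences contain arbitrarily long blocks of nonsingletons. This is (P).

A finite estimate sequence always witnesses WD. It witnesses WPD exactly when it ends in a singleton. An infinite witness visits some singleton infinitely often, and two sufficiently late visits enclose the stated cycle. Conversely, going round such a cycle forever gives a witness. ∎

The *pair graph* has as vertices the sets of one or two states, of which those contained in $x_0$ are initial. It has an edge $u\to v$ if $v\subseteq\delta(u,a)$ for some $a$. Unlike a detector edge, such an edge asserts only that steps exist. Indeed, $u\to\{q,q'\}$ is an edge exactly when the self-composition has an edge $(p,p')\to(q,q')$ with $p,p'\in u$.

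**Theorem 3.** *Each of (S) and (P) has the same truth value in the observer, the detector, and the pair graph. Moreover, (S) holds if and only if a reachable cycle of the self-composition leads to a pair $(q,q')$ with $q\ne q'$ and $q$ live.*

*Proof.* An initial walk of the detector or the pair graph is contained, set by set, in the observer walk with the same labels.

Conversely, take an initial observer walk $x_0,\dots,x_j$ with labels $a_1,\dots,a_j$, and any $q\in x_j$. We choose sets $u_i\subseteq x_i$ of size $\min(2,|x_i|)$ backwards, starting with $q\in u_j$. For each state of $u_i$, pick the start in $x_{i-1}$ of an $a_i$-step leading to it. Pad these states to the required size to obtain $u_{i-1}$. Then $u_i\subseteq\delta(u_{i-1},a_i)\subseteq x_i$. So $u_0,\dots,u_j$ is an initial walk of the pair graph, and $x_0,u_1,\dots,u_j$ is one of the detector.

Both translations preserve the length of the walk, send nonsingletons to nonsingletons, and retain a chosen state in the last set. Hence they preserve (S) and (P).

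Finally, $\delta(Q_0,a)=\delta(x_0,a)$. So for $j\ge1$, an initial walk of length $j$ in the self-composition ends in $(q,q')$ exactly when one in the observer ends in a set containing $q$ and $q'$. This gives the last claim. ∎

### 3.4 Verification of detectability over the monoid $(\mathbb Q^k,+)$

Multiply all weights by a common denominator. This increases the input size only polynomially and merely rescales the labels. We may therefore assume that the weights lie in $\mathbb Z^k$.

Form a graph $G$ with vertices $q$ and $q^e$, for all states $q$ and observable events $e$. A transition from $p$ to $q$ contributes the following edges, each carrying its weight:

- $p\to q$, if it is unobservable;
- $p\to q^e$, if it has the observable event $e$;
- $p^e\to q^e$ for every observable $e$, if it is silent.

The walks from $p$ to $q^e$ correspond to the steps from $p$ to $q$ with observable event $e$.

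Let $G$ have $m$ edges and incidence matrix $B$. Let $W$ be the matrix whose columns are the edge weights, and put $A=\binom WB\in\mathbb Z^{d\times m}$. By Lemma 1, a step of weight $t$ from $p$ to $q$ with observable event $e$ exists if and only if
$$Ay=(t,\ \chi_{q^e}-\chi_p)\quad\text{for some }y\in\mathbb N^m\text{ whose support is rooted at }p.\tag{2}$$

#### 3.4.1 Computation of the self-composition and verification of strong (periodic) detectability

*Proof of Theorem 1, item 1.* By (2), there is an edge $(p,p')\to(q,q')$ labeled $(e,e')$ exactly when $\ell(e)=\ell(e')$ and the system
$$By=\chi_{q^e}-\chi_p,\qquad By'=\chi_{(q')^{e'}}-\chi_{p'},\qquad Wy=Wy'$$
has a solution $y,y'\in\mathbb N^m$ with supports rooted at $p$ and $p'$, respectively. Lemma 2 preserves supports, so it supplies such a solution of polynomial size. This is the certificate.

To certify that SD or SPD fails, guess a subgraph of the pair graph that satisfies (S) or (P), respectively, with a certificate for each of its edges. The pair graph has polynomial size, and both conditions persist when edges are added. By Theorems 2 and 3, SD and SPD are in coNP.

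Under the extra hypothesis, every nonempty $\delta(x,a)$ has at least two elements. The detector edges are then the $x\to\{q,q'\}$ with $q\ne q'$ such that $(p,p')\to(q,q')$ for some $p,p'\in x$. The same certificate applies, and it gives the label $(\ell(e),Wy)$. ∎

#### 3.4.2 Computation of the observer and the detector and verification of weak (periodic) detectability

Identify $t\in\mathbb Z^k$ with $(t,0)\in\mathbb Z^d$. Put $\rho=1+\sum_{i,j}|A_{ij}|$ and
$$\Omega=\{(S,c): S\subseteq\{1,\dots,m\},\ c\in\mathbb Z^d,\ \|c\|\le\rho\}.$$
Its cardinality $2^m(2\rho+1)^d$ is at most exponential in a polynomial of the input size. The *window* of $t$ records the supports and errors of the near-solutions of $Ay=t$:
$$V(t)=\Omega\cap\{(\operatorname{supp}y,\ Ay-t):y\in\mathbb N^m\}.$$

The window determines $\delta(x,(\sigma,t))$ for all $x$ and $\sigma$. Indeed, by (2), $q\in\delta(x,(\sigma,t))$ if and only if
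$$\big(S,(0,\chi_{q^e}-\chi_p)\big)\in V(t)\quad\text{for some }p\in x,\ e\in\ell^{-1}(\sigma),\text{ and }S\text{ rooted at }p.\tag{3}$$

It also determines the windows obtained by appending a binary digit to $t$. For $b\in\{-1,0,1\}^k$ and $U\subseteq\Omega$, put
$$\Phi_b(U)=\Omega\cap\{(S\cup\operatorname{supp}f,\ 2c+Af-b):(S,c)\in U,\ f\in\{0,1\}^m\}.$$

**Lemma 4.** *For all $t\in\mathbb Z^k$ and $b\in\{-1,0,1\}^k$ we have $V(2t+b)=\Phi_b(V(t))$. Moreover, $V(0)$ is obtained from $\{(\emptyset,0)\}$ by $|\Omega|$ applications of $\Phi_0$.*

*Proof.* The vectors in $\mathbb N^m$ are exactly the $y=2z+f$ with $z\in\mathbb N^m$ and $f\in\{0,1\}^m$. For these,
$$\operatorname{supp}y=\operatorname{supp}z\cup\operatorname{supp}f,\qquad Ay-(2t+b)=2(Az-t)+(Af-b).$$
This gives "$\supseteq$". It also gives "$\subseteq$": since $\|Af-b\|\le\rho$, the bound $\|Ay-(2t+b)\|\le\rho$ forces $\|Az-t\|\le\rho$.

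For $t=b=0$, the same computation shows by induction that $\Phi_0^j(\{(\emptyset,0)\})$ consists of the elements of $V(0)$ arising from some $y$ with $\|y\|<2^j$. These sets increase to $V(0)$, and each determines the next. So they are constant from $j=|\Omega|$ on. ∎

*Proof of Theorem 1, item 2.* Start a list with the entry $(0,V(0))$. For each entry $(t,V(t))$ and each $b\in\{-1,0,1\}^k$, compute $V(2t+b)$ by Lemma 4. Append $(2t+b,V(2t+b))$ if this window is not yet listed.

At the end, the listed windows include $V(0)$ and are closed under all $\Phi_b$. Every integer vector arises from $0$ by maps $t\mapsto2t+b$, so every window is listed.

There are at most $2^{|\Omega|}$ entries, and the $i$th satisfies $\|t\|<2^i$. Each application of $\Phi_b$ takes time polynomial in $|\Omega|$. Hence the list is built in doubly exponential time.

By (3), every edge of the observer or the detector has a label $(\sigma,t)$ with $t$ in the list. Evaluating (3) for all $x\subseteq Q$, all $\sigma$, and all listed windows therefore computes both structures in doubly exponential time. The conditions for WD and WPD in Theorem 2 are then checked by graph search. ∎

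#### 3.4.3 The complexity lower bounds

An automaton is *deterministic* if it has one initial state and at most one outgoing transition for each state and event. It is *deadlock-free* if every reachable state has an outgoing transition, and *divergence-free* if no reachable state is divergent. The following reduction is that of [4].

*Proof of Theorem 1, item 3.* Given positive integers $s_1,\dots,s_n,s$ with $n\ge1$, it is NP-hard to decide whether $s$ is the sum of a subfamily of the $s_i$ [17].

Take states $q_0,\dots,q_n,r,r'$, with $q_0$ initial. Join $q_{i-1}$ to $q_i$ by two transitions with distinct unobservable events and weights $0$ and $s_i$. With one observable event, add $q_n\to r$ of weight $1$, $q_0\to r'$ of weight $s+1$, and loops of weight $1$ at $r$ and $r'$. This automaton has the three required properties.

Every estimate sequence is infinite and is constant from index $1$ on, with value $\{r\}$, $\{r'\}$, or $\{r,r'\}$. The last value occurs exactly when $s$ is a subset sum. So SD and SPD both fail in that case, and both hold otherwise. ∎

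### 3.5 Illustrative examples

**Example 1.** Let $G$ be a single loop of weight $2$, so that $\rho=3$. For $t\le-4$ the window is empty. For $t\ge4$ the recorded support is always the loop, and the errors $2y-t$ are $0,\pm2$ for even $t$ and $\pm1,\pm3$ for odd $t$. Thus $t=-4,\dots,5$ represent all windows.

**Example 2.** Cancellation cannot be dropped from Theorem 2. Over $(\mathbb N,\max,0)$, take an initial state $p$, a loop at $p$ of weight $2$, and a transition $p\to q$ of weight $1$, both with label $\sigma$. The only infinite run has observation $(\sigma,2)(\sigma,2)\cdots$ and estimate sequence
$$\{p\},\ \{p\},\ \{p,q\},\ \{p,q\},\ \dots$$
So none of the four notions holds. Yet the observer has only the vertices $\{p\}$ and $\{q\}$, with a loop at $\{p\}$, so the conditions of Theorem 2 would give all four.

Cancellation was used only in (1). If observations record the weights between consecutive outputs instead of accumulated weights, then Theorem 2 holds over every monoid with the same proof.

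## 4 Conclusion

Over $(\mathbb Q^k,+)$, a failure of SD or SPD is witnessed by the existence of steps alone, and both verification problems are coNP-complete. WD and WPD also depend on which steps do not exist. That information is contained in a finite window, and a search through the windows verifies both notions in 2-EXPTIME. We do not claim that this last bound is optimal.
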